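# LOCALLY MINIMAX ESTIMATION IN A SEMIPARAMETRIC PARTIALLY LINEAR ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

We study the regression function $X^\top\beta+g(T)$, with $T$ scalar, when $X$ is observed with an independent additive error whose covariance is known but whose distribution is not. Liang, Härdle and Carroll proved that a correction for attenuation gives an asymptotically normal estimator of $\beta$. We construct a closed-form estimator whose asymptotic variance is never larger and can be smaller by an arbitrarily large factor, even with homoscedastic normal errors. We assume fourth moments, a nondegenerate design, Hölder smoothness of $g$ above $1/2$ and bounds on the conditional variance of the model error. Under an additional nonvanishing condition on characteristic functions, we show that the estimator attains the exact local asymptotic minimax risk over Wasserstein neighborhoods. Consistent standard errors are also given.

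*Key words and phrases.* Errors-in-variables, instrumental variables, local asymptotic minimax, measurement error, partially linear model.

## 1. Introduction and background

Suppose that we observe $n$ independent copies of $(Y,W,T)$, where

$$Y=X^\top\beta+g(T)+\varepsilon,\qquad W=X+U.\tag{1}$$

Here $X\in\mathbb R^p$, $T\in[0,1]$, $g$ is unknown and $E(\varepsilon|X,T)=0$. The error $U$ is independent of $(X,T,\varepsilon)$ and has mean zero and a known, possibly singular, covariance matrix $\Sigma$. No distribution is specified. Write $h(T)=E(X|T)$, $e=\varepsilon-U^\top\beta$ and $A^{\otimes2}=AA^\top$.

Liang, Härdle and Carroll (1999) removed the effect of $T$ by smoothing and corrected the resulting least squares estimator for attenuation. Their Theorem 3.1 assumes fourth moments, Lipschitz $g$ and $h$, and conditions on the smoothing weights. It gives a normal limit with covariance matrix

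$$V_0=B^{-1}\Gamma B^{-1},\qquad B=E\{X-h(T)\}^{\otimes2},\qquad \Gamma=E[\{W-h(T)\}e+\Sigma\beta]^{\otimes2}.\tag{2}$$

We ask how far $V_0$ can be reduced without specifying any distribution.

The efficiency results known to us concern other models. Chamberlain (1992) and Ma, Chiou and Wang (2006) treat (1) without measurement error. Bickel and Ritov (1987) treat linear regression with normal errors. Tsiatis and Ma (2004) and, for models with a nonparametric part, Ma and Carroll (2006) specify the error distributions and obtain efficiency when a working model for $X$ is correct. Garcia and Ma (2017) leave the law of $\varepsilon$ free in a parametric regression, but take the law of $U$ to be parametric and again need correct working models for efficiency. Nghiem and Potgieter (2023) supplement the moment correction with characteristic function equations, using replicates and symmetric errors. We know of no optimal estimator, or sharp lower bound, for (1) itself.

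The information that (2) omits can be seen as follows. Call

$$z=\exp\{\mathrm i(\omega^\top W+\vartheta T+\vartheta_0)\},\qquad z'=\exp\{\mathrm i(\omega'^\top W+\vartheta'T+\vartheta_0')\}\tag{3}$$

a *pair* if $\Sigma\omega=\Sigma\omega'$. For a pair, the law of $U$ contributes one common factor to $Ez$ and $Ez'$, and another to $E(ze)$ and $E(z'e)$. Hence $(Ez')z-(Ez)z'$ is uncorrelated with $e$. It is an instrument, although it depends on $W$.

Factorizations of this kind are familiar from Schennach (2004). Lewbel (2012) and Ben-Moshe, D'Haultfœuille and Lewbel (2017) use error-free covariates that enter the regression for identification. We combine the instruments by a regularized version of the method of moments of Hansen (1982), in the spirit of Carrasco and Florens (2000). Our main contribution is to prove that, under the assumptions of Section 3, these instruments and the correction for attenuation together attain the local minimax bound among all estimators.

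Section 2 defines the estimator, and Section 3 gives its limit distribution and optimality. Section 4 compares it with weighted corrections for attenuation. Section 5 contains an example and Section 6 some closing comments. The Appendix contains the proofs.

## 2. Definition of the estimators

Divide $[0,1]$ into $K=K_n$ equal intervals, called bins. Let $N_i$ be the number of observations in the bin of $T_i$. For any variable $A$, let $\tilde A_i$ be $A_i$ minus the sample mean of $A$ in that bin. Write $\mathbb P_nA=n^{-1}\sum_iA_i$ and

$$\langle A\rangle=\frac1n\sum_{N_i\ge2}A_i,\qquad \langle A,A'\rangle=\frac1n\sum_{N_i\ge2}\frac{N_i}{N_i-1}\tilde A_i\tilde A_i'.$$

Let $\Pi$ be the orthogonal projection onto the range $\mathcal R$ of $\Sigma$, and put

$$W^\dagger=\Pi W+(W-\Pi W)I(|W-\Pi W|\le\log n).$$

Thus $W^\dagger=W$ if $\Sigma$ is nonsingular. The initial estimator is a binned correction for attenuation,

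$$\bar\beta=\hat B^{-1}\langle W^\dagger,Y\rangle,\qquad \hat B=\langle W^\dagger,W^\top\rangle-\langle1\rangle\Sigma .$$

All estimators are set to zero if $\hat B$ is singular.

Fix a sequence of pairs $(z_j,z_j')$ whose parameters in (3) are dense among those of all pairs. For $j=1,\dots,k$, define

$$\hat\zeta_j=\mathrm{Re}\{\langle z_j'\rangle z_j-\langle z_j\rangle z_j'\},\qquad \hat\eta_j=\mathrm{Re}\{\langle z_j,Y-W^\top\bar\beta\rangle z_j'-\langle z_j',Y-W^\top\bar\beta\rangle z_j\},$$

$$\Delta_j(\beta)=\langle\hat\zeta_j,Y-W^\top\beta\rangle,\qquad \hat G_j=\langle\hat\zeta_j,W\rangle .$$

With $\hat e=\tilde Y-\tilde W^\top\bar\beta$, put

$$\hat\psi_0=\widetilde{W^\dagger}\hat e+\Sigma\bar\beta,\qquad \hat\psi_j=\widetilde{\hat\zeta_j}\,\hat e+\hat\eta_j,\qquad \hat\chi_0=\hat B^{-1}\hat\psi_0,\qquad \hat\chi_j=\hat\psi_j-\hat G_j^\top\hat\chi_0 .$$

The last two estimate the influence functions of $\bar\beta$ and $\Delta_j(\bar\beta)$. Let $\hat\chi$ and $\Delta$ be the vectors with components indexed by $j=1,\dots,k$. Our estimator is

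$$\hat\beta_n=\bar\beta-\hat\Lambda\Delta(\bar\beta),\qquad \hat\Lambda=\mathbb P_n(\hat\chi_0\hat\chi^\top)\{\mathbb P_n(\hat\chi\hat\chi^\top)+k^{-1}I_k\}^{-1}.\tag{4}$$

Its asymptotic covariance is estimated by $\hat V_n=\mathbb P_n(\hat\chi_0-\hat\Lambda\hat\chi)^{\otimes2}$.

## 3. Main results

Write $A^\circ=A-E(A|T)$. For a pair, put

$$\zeta=(Ez')z-(Ez)z',\qquad \eta=E(ze)z'-E(z'e)z,$$

and let $\zeta_j,\eta_j$ be their real parts for the $j$th pair. Define

$$\psi_0=W^\circ e+\Sigma\beta,\quad \psi_j=\zeta_j^\circ e+\eta_j,\quad G_j=E(\zeta_j^\circ W),\quad \chi_0=B^{-1}\psi_0,\quad \chi_j=\psi_j-G_j^\top\chi_0 .$$

Then $V_0=E\chi_0^{\otimes2}$. Let $\chi_*$ be the residual of $\chi_0$ after componentwise projection in $L^2$ onto the closed span of $\chi_1,\chi_2,\dots$, and set

$$V_*=E\chi_*^{\otimes2}.$$

By continuity, $V_*$ does not depend on the dense sequence chosen.

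**ASSUMPTION 1.** $E(|X|^4+\varepsilon^4+|U|^4)<\infty$ and $B$ is positive definite.

**ASSUMPTION 2.** $g$ is Hölder continuous of order $\alpha\in(1/2,1]$.

**ASSUMPTION 3.** $E(\varepsilon^2|X,T)\ge\sigma_0^2$ for a constant $\sigma_0>0$, and $E(\varepsilon^2|T)$ is bounded.

**ASSUMPTION 4.** For every $\xi\in\mathbb R^p$ there are $\omega,\vartheta$ with $\Sigma\omega=\Sigma\xi$ and $E\exp\{\mathrm i(\omega^\top W+\vartheta T)\}\ne0$.

Throughout, $n^{1/(2\alpha)+\delta_0}\le K\le n^{1-\delta_0}$ for some $\delta_0>0$. For Lipschitz $g$ one may take $K\sim n^{2/3}$.

**THEOREM 3.1.** *Let Assumptions 1 and 2 hold.*

(i) *For fixed $k$, $n^{1/2}(\hat\beta_n-\beta)\to_dN(0,V_k)$ and $\hat V_n\to_PV_k$, where $V_*\le V_k\le V_0$ and $V_k\to V_*$ as $k\to\infty$.*

(ii) *If Assumption 3 also holds, $k\to\infty$ and $\log k=o(\log n)$, then*

$$n^{1/2}(\hat\beta_n-\beta)=n^{1/2}\mathbb P_n\chi_*+o_P(1)\to_dN(0,V_*),\qquad \hat V_n\to_PV_* .$$

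To state optimality, fix $\Sigma$, $\alpha$, $\sigma_0$ and the law of $T$. Let $\Theta$ be the set of all $\theta=(\beta,g,F,(Q_t))$ satisfying (1) and Assumptions 1–3. Here $F$ is the law of $U$ and $Q_t$ is the law of $(X,\varepsilon)$ given $T=t$. With $\mathcal W$ the Wasserstein distance of order 4, put

$$d(\theta,\theta')=|\beta-\beta'|+\|g-g'\|_{C^\alpha}+\mathcal W(F,F')+\{E\,\mathcal W^4(Q_T,Q_T')\}^{1/4},$$

where $\|\cdot\|_{C^\alpha}$ is the Hölder norm. Let $c\in\mathbb R^p$, and let the loss $L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. The local risk of an estimator $\check\beta_n$ at $\theta$ is

$$R_n(\delta,\check\beta_n)=\sup_{\theta'\in\Theta,\ d(\theta,\theta')\le\delta}E_{\theta'}L\{n^{1/2}c^\top(\check\beta_n-\beta')\}.$$

**THEOREM 3.2.** *Let $\theta$ satisfy Assumptions 1–4, and let $R_*=EL\{N(0,c^\top V_*c)\}$. For every sequence of estimators and every $\delta>0$,*

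$$\liminf_nR_n(\delta,\check\beta_n)\ge R_* .\tag{5}$$

*The estimator of Theorem 3.1(ii) satisfies*

$$\lim_{\delta\downarrow0}\limsup_nR_n(\delta,\hat\beta_n)=R_* .\tag{6}$$

*Moreover, (5) remains true if the supremum is restricted to those $\theta'$ for which $h$ is Lipschitz and $E(|X|^4+\varepsilon^4|T)$ is bounded.*

**REMARKS.** (i) For identically distributed data, Theorem 3.1(i) assumes less than Liang, Härdle and Carroll (1999). Nothing is required of the smoothness of $h$ or of the law of $T$. This comes from undersmoothing, a known device; see Wang, Brown and Cai (2011). The last assertion of Theorem 3.2 shows that restoring the original conditions on $X$ does not lower the bound.

(ii) Assumption 4 is used only for the lower bound. It holds if the characteristic function of $W$ has no zeros. For nonsingular $\Sigma$, it says only that there is no $\xi$ with $E\{\exp(\mathrm i\xi^\top W)|T\}=0$ almost surely. No densities or support conditions are needed, and $\beta=0$ is allowed.

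## 4. Comparison with the correction for attenuation

The usual response to heteroscedasticity is to weight the corrected estimating equation by a matrix $A(T)$. With $B(T)=\mathrm{cov}(X|T)$, this leads to the influence function

$$\chi_A=[E\{A(T)B(T)\}]^{-1}A(T)\psi_0 .$$

**THEOREM 4.1.** *Let Assumption 1 hold.*

(i) *$V_*\le E\chi_A^{\otimes2}$ whenever $\chi_A$ is defined and square integrable.*

(ii) *If $\Sigma$ is nonsingular and $(X-h(T),\varepsilon)$ is independent of $T$, then $V_*=V_0$.*

In case (ii), under Assumptions 1–4, the variance (2) is therefore optimal even when the variance of $\varepsilon$ depends on $X-h(T)$. Without measurement error, such heteroscedasticity can generally be exploited.

## 5. An example

Let $p=1$ and $\beta=1$. Let $\varepsilon$ and $U$ be standard normal, $T$ uniform and $D$ Bernoulli with mean $q<1/2$, all independent. Put $S=\mathrm{sign}(T-1/2)$ and $X=SM(D-q)$, where $M^2q(1-q)=B$. For Lipschitz $g$, Assumptions 1–4 hold, and $h=0$.

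Neither $B(T)$ nor $E(\psi_0^2|T)$ depends on $T$, so no weighting improves on $V_0$. We show in the Appendix that, for fixed $B$,

$$V_0=\frac2B+\frac3{B^2},\qquad \limsup_{M\to\infty}V_*\le\frac2B.\tag{7}$$

For $B=0.1$ these numbers are 320 and 20. Letting $B$ decrease shows that $V_0/V_*$ is unbounded.

## 6. Discussion

Theorem 3.2 takes limits in the order used by Hájek (1972): the neighborhood shrinks after $n\to\infty$. The least favorable families in our proof pass near $\theta$, and not necessarily through it. We do not claim that $V_*$ equals the pointwise information bound at every $\theta$.

The local minimax risk when Assumption 4 fails remains open, although Theorem 3.1 still applies there. We have not studied the finite-sample choice of $k$ or the case of an estimated $\Sigma$.

## APPENDIX

Below, $C$ is a generic constant and $\|\cdot\|_r$ is the $L^r$ norm. Fix $c$ and put

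$$s=c^\top\chi_*,\qquad b=V_*c,\qquad \gamma(T)=E(es-b^\top W|T),\qquad y=es-b^\top W-\gamma(T).$$

Thus $Es^2=c^\top b$ and $y\in L^{4/3}$. Let $\varphi(\omega)=E\exp(\mathrm i\omega^\top U)$ and $\varphi_1(\omega)=-E\{U^\top\beta\exp(\mathrm i\omega^\top U)\}$, and let $\lambda=\varphi_1/\varphi$ where $\varphi\ne0$. These functions depend only on $\Pi\omega$.

**LEMMA A.1.** *Let $z^X$ be $z$ with $W$ replaced by $X$. Then*

$$E(z|X,T)=\varphi(\omega)z^X,\qquad E(ze|X,T)=\varphi_1(\omega)z^X.\tag{8}$$

*For every pair, $E(\zeta|U)=0$ and $E(\zeta e+\eta|X,T)=0$. If $\varphi(\omega)\ne0$, then $\eta=-\lambda(\omega)\zeta$. Also $E(\psi_j|T)=0$ for all $j\ge0$.*

**PROOF.** Independence gives (8). Put $z_*=(Ez'^X)z-(Ez^X)z'$. Then $\zeta=\varphi z_*$, $\eta=-\varphi_1z_*$ and $E(z_*|U)=0$. The remaining claims follow from (8), $E(e|T)=0$ and $E(We|T)=-\Sigma\beta$. □

Let $\mathcal O$ be the open set of those $\xi$ for which the condition in Assumption 4 holds. It contains $0$, and $\varphi\ne0$ on it. Write $E_t$ for expectation given $T=t$.

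**LEMMA A.2.** *Under Assumption 1, $E(s|T)=0$ and, for every pair,*

$$E(\zeta y+\eta s)=0,\qquad E(y|T,W-\Pi W)=0,\qquad E(Wy|T)=-\Sigma b.\tag{9}$$

*There is a continuous function $\ell$ on $\mathcal O$, depending only on $\Pi\omega$, with $\ell(0)=0$ and $\nabla\ell(0)=-\mathrm i\Sigma b$, such that for almost every $t$,*

$$E_t[\exp(\mathrm i\omega^\top W)\{y-\lambda(\omega)s-\ell(\omega)\}]=0\qquad\text{for all }\omega\in\mathcal O.\tag{10}$$

**PROOF.** Lemma A.1 gives $E(s|T)=0$. Since $E(\chi_0s)=b$ and $E(\chi_js)=0$, we have $E(\psi_0s)=Bb$ and $E(\psi_js)=G_j^\top b$. These equations say that $E(Wy)=-\Sigma b$ and $E(\zeta_jy+\eta_js)=0$. Density, continuity and the free phase in (3) give the first part of (9). Taking $\Sigma\omega=0$ and $z'=1$ gives $E(zy)=0$, and the second part follows from uniqueness of Fourier transforms.

For $\omega\in\mathcal O$, the first part of (9) reads

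$$(Ez')E\{z(y-\lambda s)\}=(Ez)E\{z'(y-\lambda s)\}.$$

Choose $z'$ with $Ez'\ne0$ and put $\ell=E\{z'(y-\lambda s)\}/Ez'$. This does not depend on the choice, is continuous, and satisfies $E\{z(y-\lambda s-\ell)\}=0$. Varying $\vartheta$ gives (10) for each $\omega$ and almost every $t$. Continuity in $\omega$ gives a common null set.

Near zero we may take $z'=\exp(\mathrm i\omega^\top W)$. Hence $\ell(0)=0$ and $\nabla\ell(0)=\mathrm iE(Wy)=-\mathrm i\Sigma b$. Differentiating (10) at zero gives the last part of (9). □

In the next two lemmas the data follow $\theta_n$, where $d(\theta_n,\theta)\to0$, and $\log k=o(\log n)$. We suppress the index $n$ on $\beta$, on the variables and on expectations.

Optimal couplings can be chosen measurably in $t$ [Villani (2009), Corollary 5.22]. We may therefore realize one observation from each $\theta_n$ with a common $T$, so that $(X,\varepsilon,U)$ converges in $L^4$. In particular, fourth powers are uniformly integrable. Put $A^\bullet=A-E(A|\text{bin})$ and

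$$\psi_{0n}=W^{\dagger\bullet}e+\Sigma\beta,\quad \psi_{jn}=\zeta_j^\bullet e+\eta_j,\quad B_n=E(W^{\dagger\bullet}W^\top)-\Sigma,\quad G_{jn}=E(\zeta_j^\bullet W).$$

The $\psi_{jn}$ have mean zero, and $\zeta_j,\eta_j,G_{jn}$ are uniformly bounded. Conditional expectation given the bin converges strongly in $L^r$, $1\le r<\infty$, to conditional expectation given $T$, because continuous functions of $T$ are dense. Hence, for fixed $j$,

$$B_n\to B,\qquad G_{jn}\to G_j,\qquad \psi_{jn}\to\psi_j\ \text{ in }L^2,\tag{11}$$

where the limits refer to $\theta$.

Call a quantity *negligible* if its maximum over indices up to $k$ is $O_P(n^{-\delta})$ for some $\delta>0$. A uniform bound $O(n^{-\delta})$ on its absolute mean suffices, and multiplication by powers of $k$ or $\log n$ preserves the property.

Use orthonormal coordinates adapted to $\mathcal R$. In the vector $(\psi_{0n}^\top,\psi_{1n},\dots,\psi_{kn})^\top$, call the coordinates of $\psi_{0n}$ along $\mathcal R$ *heavy* and all others *light*. Heavy coordinates have uniformly integrable squares. Light coordinates have $L^4$ norm $O(\log n)$. Let $\Omega_n$ be the second moment matrix of this vector and $\hat\Omega$ the empirical second moment matrix of the $\hat\psi_j$. Finally, put

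$$\Delta_0(\beta)=\langle W^\dagger,Y-W^\top\beta\rangle+\langle1\rangle\Sigma\beta=\hat B(\bar\beta-\beta).$$

**LEMMA A.3.** *Under Assumptions 1 and 2:*

(a) *$\hat B-B_n$ and $\hat G_j-G_{jn}$ are negligible.*

(b) *$n^{1/2}\{\Delta_j(\beta)-\mathbb P_n\psi_{jn}\}$, $0\le j\le k$, is $o_P(1)$ in the heavy coordinates and negligible in the light ones.*

(c) *The entries of $\hat\Omega-\Omega_n$ with two heavy indices are $o_P(1)$. All other entries are negligible.*

**PROOF.** Let $A,A'$ be among $e$, the $z_j,z_j'$ and the coordinates of $W$ and $W^\dagger$. In a bin with $N\ge2$ observations,

$$\frac N{N-1}\sum_i\tilde A_i\tilde A_i'=\sum_iA_i^\bullet A_i'^\bullet-\frac1{N-1}\sum_{i\ne l}A_i^\bullet A_l'^\bullet .$$

Thus, with $\bar c=E(A^\bullet A'^\bullet|\text{bin})$,

$$\langle A,A'\rangle=\langle\bar c\rangle+\mathbb P_n(A^\bullet A'^\bullet-\bar c)+R/n,\tag{12}$$

where $R$ collects the off-diagonal sums and the centered terms from bins with one observation.

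Given the bin labels, the bins contribute independent centered terms to $R$. Each has variance at most $4\kappa$, where $\kappa^2=E(|A^\bullet|^4|\text{bin})E(|A'^\bullet|^4|\text{bin})$. A bin of probability $\pi$ is occupied with probability at most $\min(1,n\pi)$. So, for every $M>0$,

$$E|R|^2\le4KM+4nE\{\kappa I(\kappa>M)\}.$$

Uniform integrability gives $E|R|^2=o(n)$. If $|A|\le1+\log n$, then $E\kappa^2=O(\log^4n)$, and the choice $M=(n/K)^{1/2}$ shows that $n^{-1/2}R$ is negligible. Also $|\langle\bar c\rangle-\mathbb P_n\bar c|\le(K/n)^{1/2}(\mathbb P_n|\bar c|^2)^{1/2}$ and $|\langle z\rangle-\mathbb P_nz|\le K/n$. Part (a) follows from Chebyshev's inequality.

For (b), note that $|\langle A,g(T)\rangle|\le CK^{-\alpha}\mathbb P_n|A|$, so $n^{1/2}\langle A,g(T)\rangle$ is negligible. The case $j=0$ now follows from (12) and $E(W^\dagger e|\text{bin})=-\Sigma\beta$.

For $j\ge1$, put $\bar z=E(z^X|\text{bin})$. By (8) and (12), up to $n^{-1/2}$ times negligible terms,

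$$\langle z,Y-W^\top\beta\rangle=\varphi_1\langle\bar z\rangle+\mathbb P_n(z^\bullet e-\varphi_1\bar z),\qquad \langle z\rangle=\varphi\langle\bar z\rangle+\mathbb P_n(z-\varphi\bar z).$$

In the second formula the omitted term is centered, with variance $O(K/n^2)$. Substitute these formulas and their analogues for $z'$ into $\Delta_j(\beta)$. The products of leading terms cancel exactly. The centered averages have $L^2$ norm $O(n^{-1/2})$, and $\langle\bar z\rangle-E\bar z$ is negligible. The terms that remain sum to $\mathbb P_n(\zeta_j^\bullet e+\eta_j)$. This proves (b), and shows that $\bar\beta-\beta=O_P(n^{-1/2})$.

For (c), let $\|\cdot\|_{n,r}$ be the empirical $L^r$ norm. Since $\min(1,n\pi)\le(n\pi)^{1/2}$, the Cauchy–Schwarz inequality gives

$$E\|\tilde A-A^\bullet\|_{n,2}^2\le(K/n)^{1/2}\|A\|_4^2 .$$

Hence $\|\tilde A-A^\bullet\|_{n,2}$ is negligible, and so is $\|\tilde A-A^\bullet\|_{n,4}$ when $|A|\le1+\log n$. In general the latter is $o_P(1)$, by truncation and the bound $E\|\tilde A-A^\bullet\|_{n,4}^4\le16E|A|^4$. It follows that $\|\hat e-e\|_{n,2}$ is negligible and $\|\hat e-e\|_{n,4}=o_P(1)$. The coefficients of $\hat\zeta_j-\zeta_j$ and $\hat\eta_j-\eta_j$ are negligible, as in (a).

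By Hölder's inequality, $\hat\psi_j-\psi_{jn}$ is negligible in $\|\cdot\|_{n,2}$ for light coordinates. For heavy coordinates it is $o_P(1)$ in $\|\cdot\|_{n,2}$ and negligible in $\|\cdot\|_{n,4/3}$. A second application of Hölder's inequality allows us to replace $\hat\psi_j$ by $\psi_{jn}$ in $\hat\Omega$, with errors as in (c).

Products of two heavy coordinates are uniformly integrable and obey the weak law. Every other product $P$ has $\|P\|_{4/3}=O(\log^2n)$. The inequality $\|\mathbb P_nP-EP\|_{4/3}\le Cn^{-1/4}\|P\|_{4/3}$ of von Bahr and Esseen (1965) finishes the proof. □

For $w\in\mathbb R^k$, define

$$v(w)=B_n^{-\top}\Big(c+\sum_jw_jG_{jn}\Big),\qquad f(w)=v(w)^\top\psi_{0n}-\sum_jw_j\psi_{jn}.$$

**LEMMA A.4.** *Let $\theta_n,\theta\in\Theta$ and $k\to\infty$. There are nonrandom $w_n$ such that $f_n=f(w_n)$ satisfies*

$$n^{1/2}c^\top(\hat\beta_n-\beta)=n^{1/2}\mathbb P_nf_n+o_P(1),\qquad c^\top\hat V_nc=Ef_n^2+o_P(1).$$

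*Moreover, $\limsup Ef_n^2\le c^\top V_*c$, and $E\{f_n^2I(|f_n|>\delta n^{1/2})\}\to0$ for every $\delta>0$.*

**PROOF.** For arbitrary $v$ and $w$, the variable $f=v^\top\psi_{0n}-\sum w_j\psi_{jn}$ equals $\iota e$ plus a function of $(W,T)$, where $\iota=v^\top W^{\dagger\bullet}-\sum w_j\zeta_j^\bullet$. Thus $\mathrm{var}(f|X,T,U)\ge\sigma_0^2\iota^2$. Lemma A.1 gives $E(\iota U)=\Sigma v$. Therefore

$$\|\iota\|_2\le\|f\|_2/\sigma_0,\qquad |\Pi v|\le C\|f\|_2.\tag{13}$$

Let $w_n$ minimize $\Phi(w)=Ef(w)^2+|w|^2/k$. Comparison with fixed, finitely supported $w$, together with (11), gives $\limsup\Phi(w_n)\le c^\top V_*c$. By (13), the heavy part of $f_n$ has bounded coefficients. The light part has $L^4$ norm $n^{o(1)}$. This proves the last two assertions.

Write $\Phi(w_n+u)=\Phi(w_n)+|u|_\Phi^2$, and let $(\cdot,\cdot)_\Phi$ be the corresponding inner product. Let $\dot v$ and $\dot f$ be the linear parts of the affine maps $v$ and $f$. Then

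$$|u|\le k^{1/2}|u|_\Phi,\qquad \|\dot f(u)\|_2\le|u|_\Phi,\qquad |\Pi\dot v(u)|\le C|u|_\Phi .$$

The vector $\hat w=\hat\Lambda^\top c$ minimizes $\hat\Phi(w)=\mathbb P_n(c^\top\hat\chi_0-w^\top\hat\chi)^2+|w|^2/k$, so $|\hat w|^2=O_P(k)$. By Lemma A.3,

$$\hat\Phi(w)=\Phi(w)+\{\Pi v(w)\}^\top\mathcal E\,\Pi v(w)+r(w).$$

Here $\mathcal E=o_P(1)$ is a symmetric $p\times p$ matrix and $r$ is a quadratic polynomial with negligible coefficients. With $\hat u=\hat w-w_n$, the normal equations are

$$(\hat u,u)_\Phi=-\{\Pi v(\hat w)\}^\top\mathcal E\,\Pi\dot v(u)-\tfrac12\nabla r(\hat w)^\top u\qquad\text{for all }u.\tag{14}$$

Taking $u=\hat u$ gives $|\hat u|_\Phi\le o_P(1)(1+|\hat u|_\Phi)$. Hence $|\hat u|_\Phi=o_P(1)$ and $\Pi v(\hat w)=O_P(1)$. Consequently

$$c^\top\hat V_nc=\hat\Phi(\hat w)-|\hat w|^2/k=Ef_n^2+o_P(1).$$

Let $u_1,\dots,u_p$ represent the coordinates of $\Pi\dot v$ in $(\cdot,\cdot)_\Phi$. They are nonrandom, and $|u_l|_\Phi\le C$. By (14), $\hat u$ is a combination of these $p$ vectors with $o_P(1)$ coefficients, plus a negligible vector. Thus $n^{1/2}\mathbb P_n\dot f(\hat u)=o_P(1)$.

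Finally, (4) gives

$$c^\top(\hat\beta_n-\beta)=\hat v^\top\Delta_0(\beta)-\hat w^\top\Delta(\beta),\qquad \hat v=\hat B^{-\top}\Big(c+\sum_j\hat w_j\hat G_j\Big),$$

and $\hat v-v(\hat w)$ is negligible. By Lemma A.3(b), the right side of the first equation is $\mathbb P_nf(\hat w)+o_P(n^{-1/2})$. □

We turn to the lower bound. Let $\mathcal M_r$ be the convolution algebra of measures with

$$\|\mu\|_{(r)}=\int(1+|x|)^r\,d|\mu|<\infty,$$

and write $\hat\mu$ for the Fourier transform. The following is a form of Wiener's lemma, with the proof of Newman (1975).

**LEMMA A.5.** *Let $\mu\in\mathcal M_4$ be a complex measure on $\mathcal R$ with $\hat\mu\ne0$ on a compact set. On that set, $1/\hat\mu$ is the transform of a measure in $\mathcal M_4$ with a density on $\mathcal R$.*

**PROOF.** Take a smooth, compactly supported function $u$ on $\mathcal R$ that equals one on the set, with $|\hat\mu|\ge3\delta>0$ on its support. Take a compactly supported $\mu_1$ with $\|\mu-\mu_1\|_{(4)}\le\delta$. Bounding derivatives up to order $p+5$ shows that $u/\hat\mu_1^{\,l+1}$ is the transform of a density $\nu_l$ with $\|\nu_l\|_{(4)}\le C(l+1)^{p+5}(2\delta)^{-l}$. The required measure is $\sum_{l\ge0}\nu_l*(\mu_1-\mu)^{*l}$. □

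For a measure $\mu$ on $\mathbb R^p\times\mathbb R$, put $[\mu]_r(dx)=\int\varepsilon^r\mu(dx,d\varepsilon)$. Then

$$[\mu*\nu]_1=[\mu]_1*[\nu]_0+[\mu]_0*[\nu]_1 .$$

Call a positive $Q\in\mathcal M_4$ *admissible* if $[Q]_1=0$ and $[Q]_2\ge\sigma_0^2[Q]_0$. Admissibility is preserved by sums, and by convolution with a positive $\nu\in\mathcal M_4$ having $[\nu]_1=0$. Call $t$ *good* if $Q_t$ is admissible, $E_ts=0$, $E_ts^2<\infty$ and (10) holds. Almost every $t$ is good.

**LEMMA A.6.** *Let Assumptions 1–4 hold, and fix $\epsilon>0$ and finitely many good points. There exist:*

- *a vector $\beta'$ with $|\beta'-\beta|<\epsilon$;*
- *a centered law $F'$ on $\mathcal R$ with $\mathcal W(F,F')<\epsilon$, and a bounded function $a_0$ orthogonal in $L^2(F')$ to all polynomials of degree at most two;*
- *for each given point $t$, an admissible law $Q_t'$ with $\mathcal W(Q_t,Q_t')<\epsilon$, and a centered function $a^t\in L^2(Q_t')$;*

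*such that, under $Q_t'\otimes F'$,*

$$\|E(\varepsilon a^t|X)-b^\top X-\gamma(t)\|_2<\epsilon,\tag{15}$$

$$\|E\{a^t(X,\varepsilon)+a_0(U)\,|\,X+U,\ \varepsilon-U^\top\beta'\}\|_2<(E_ts^2)^{1/2}+\epsilon.\tag{16}$$

**PROOF.** Write $\mathcal N(\mu|Q)=\|d\mu/dQ\|_{L^2(Q)}$. This is subadditive in $\mu$ and nonincreasing in $Q$. It does not increase when both measures are convolved with the same probability.

*Step 1: smoothing.* Let $S$ be the law of $p+1$ independent variables with density proportional to $(\sin x/x)^6$, multiplied by a small constant. Then $S\in\mathcal M_4$, $[S]_1=0$ and $\hat S$ has compact support. Choose the constant so that $(1+|b|)\mathcal W(S,\delta_0)<\epsilon/2$, where $\delta_x$ denotes a point mass.

Let $\mathcal D$ be a closed ball about zero whose interior contains $\omega-\omega_0\beta''$ whenever $(\omega,\omega_0)\in\operatorname{supp}\hat S$ and $|\beta''-\beta|\le1$. By Lemma A.5, after taking real parts, there is a real $M\in\mathcal M_4$ on $\mathcal R$ with $\hat M\varphi=1$ on $\mathcal D$.

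By Assumption 4 and compactness, there are finitely many exponentials $z^{(i)}$ of the form (3), with frequencies in $\mathcal R^\perp$, such that the functions $D_i(\xi)=E\{z^{(i)}\exp(\mathrm i\xi^\top W)\}$ have no common zero on $\Pi\mathcal D$. There, by (10),

$$\ell(\xi)=\frac{\sum_i\overline{D_i(\xi)}\,E[z^{(i)}\exp(\mathrm i\xi^\top W)\{y-\lambda(\xi)s\}]}{\sum_i|D_i(\xi)|^2}.$$

Since $E\{(1+|W|)(|y|+|s|)\}<\infty$, Lemma A.5 provides $m\in\mathcal M_1$, with a density on $\mathcal R$, such that

$$\hat m(\omega)=\ell(\omega)+E\{b^\top U\exp(\mathrm i\omega^\top U)\}/\varphi(\omega),\qquad\omega\in\mathcal D.\tag{17}$$

As $\ell(-\omega)=\overline{\ell(\omega)}$, we may take $m$ real. By Lemma A.2, its moments of orders zero and one vanish.

*Step 2: a direction for the error law.* We construct $\beta_l\to\beta$ with $|\beta_l-\beta|\le1$, and compactly supported signed measures $\rho_l$ on $\mathcal R$ that annihilate all quadratic polynomials, such that

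$$m_l:=-(u^\top\beta_l)\rho_l(du)\to m\quad\text{in }\mathcal M_1 .$$

If $\Sigma=0$, then $m=0$, and we take $\beta_l=\beta$ and $\rho_l=0$.

Otherwise choose $\beta_l$ with $\Pi\beta_l\ne0$, and consider the hyperplane $\{u\in\mathcal R:u^\top\beta_l=0\}$. Restrict $m$ to a compact set that avoids it. Restore the vanishing moments of orders zero and one by adding atoms at $1+\dim\mathcal R$ fixed, affinely independent points off the hyperplane. Since $m$ has a density, a large enough compact set yields a measure $m_l$ with $\|m_l-m\|_{(1)}\le1/l$.

The measure $-m_l/(u^\top\beta_l)$ annihilates every quadratic polynomial that vanishes on the hyperplane. On quadratic polynomials it therefore agrees with a finite combination of point masses on the hyperplane. Subtracting that combination gives $\rho_l$.

*Step 3: deconvolution.* Fix one of the given points $t$, and write $Q=Q_t$, $q=[Q]_0$ and $\gamma=\gamma(t)$. For a measure $\nu$ on $\mathcal R$, let $\nu^{(l)}$ be its image under $u\mapsto(u,-u^\top\beta_l)$. Regard $s$ as a fixed function of $(X,\varepsilon,U)$, and define

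$$P_l^s(\cdot)=E_t[sI\{(W,\varepsilon-U^\top\beta_l)\in\cdot\}],\qquad \mu_l=S*M^{(l)}*P_l^s .$$

The $\mu_l$ have mass zero and are bounded in $\mathcal M_2$. By the choice of $\mathcal D$, $\mu_l*F^{(l)}=S*P_l^s$. Hence

$$\mathcal N(\mu_l*F^{(l)}\,|\,S*Q*F^{(l)})\le(E_ts^2)^{1/2}.\tag{18}$$

For a measure $r$ on $\mathbb R^p$, put $\Xi_lr=(b^\top x+\gamma)r+m_l*r$, and define $\Xi$ in the same way with $m$. We claim that

$$[\mu_l]_1\to[S]_0*\Xi q\quad\text{in }\mathcal M_1.\tag{19}$$

Indeed,

$$[\mu_l]_1=[S]_0*\{M*[P_l^s]_1-(u^\top\beta_l\,M)*[P_l^s]_0\}$$

is affine in $\beta_l$, with coefficients in $\mathcal M_1$. Differentiating $\hat M\varphi=1$ shows that $u^\top\beta\,M$ has transform $\hat M\lambda$ in the interior of $\mathcal D$. So the limit has transform

$$\hat S(\omega,0)\hat M(\omega)\,E_t\{(e-\lambda)s\exp(\mathrm i\omega^\top W)\}.$$

By (10), the expectation equals $E_t\{(b^\top W+\gamma+\ell)\exp(\mathrm i\omega^\top W)\}$. By (17), this is $\varphi$ times the transform of $\Xi q$, which proves (19).

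*Step 4: domination and repair of the mean constraint.* Let $R_l$ be the sum of $l^{-1}(1+|(x,\varepsilon)|)^{-2}|\mu_l|$ and its reflection in $\varepsilon$. Then $\|R_l\|_{(4)}\to0$ and $\mathcal N(\mu_l|R_l)<\infty$. Put

$$q_l=[R_l]_0,\qquad \kappa_l=[S]_0*\Xi_lq+\Xi_lq_l-[\mu_l]_1 .$$

By (19), $\|\kappa_l\|_{(1)}\to0$.

Let $A(x)=1+2\sigma_0+|x|$, and fix $c_0\in(0,1]$ with $c_0\sup_l\|m_l\|_{(1)}\le1/2$. By contraction in $\mathcal M_4$, the equation

$$r_l=q_l+A^{-3}(|\kappa_l|+c_0|m_l|*r_l)$$

has a positive solution, and $\|r_l\|_{(4)}\le2\|q_l\|_{(4)}+2\|\kappa_l\|_{(1)}\to0$. Define

$$R_l'=r_l(dx)\,\frac{\delta_{A(x)}+\delta_{-A(x)}}2(d\varepsilon),\qquad \mu_l'=(\kappa_l+\Xi_lr_l)(dx)\,\frac{\delta_{A(x)}-\delta_{-A(x)}}{2A(x)}(d\varepsilon).$$

The equation for $r_l$ implies $|\kappa_l+\Xi_lr_l|\le CA^3r_l$. Hence $\mathcal N(\mu_l'|R_l')^2\le C\int A^4dr_l\to0$.

Set $\bar Q_l=S*Q+R_l+R_l'$ and $\nu_l=\mu_l+\mu_l'$. Since $r_l\ge q_l$ and $A^2\ge2\sigma_0^2$, the measure $\bar Q_l$ is admissible. It converges to $S*Q$ in $\mathcal M_4$. The measure $\nu_l$ has mass zero and $\mathcal N(\nu_l|\bar Q_l)<\infty$. By construction and (18),

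$$[\nu_l]_1=\Xi_l[\bar Q_l]_0-(b^\top x\,[S]_0)*q,\tag{20}$$

$$\mathcal N(\nu_l*F^{(l)}\,|\,\bar Q_l*F^{(l)})\le(E_ts^2)^{1/2}+o(1).\tag{21}$$

*Step 5: moving noise between $X$ and $U$.* Fix a large $l$, common to all the given points, and put $\beta'=\beta_l$. Let $\pi$ be a symmetric, compactly supported probability on $\mathcal R$ with $|\rho_l|\le C\pi$. Let $\pi'$ be the law of $(u,\pm u^\top\beta')$, with $u\sim\pi$ and an independent fair sign. For small $\varrho>0$, put

$$H'=\sum_{i\ge0}(1-\varrho)\varrho^i\pi'^{*i},\qquad H=[H']_0 .$$

Then $[H']_1=0$, and $H'\to\delta_0$ in $\mathcal M_4$ as $\varrho\to0$. The measures $|\rho_l|*H$ and $|\rho_l^{(l)}|*H'$ are bounded by constant multiples of $H$ and $H'$, respectively.

Let $Z\ge1$ be the mass of $\bar Q_l$, and define

$$F'=F*H,\qquad a_0F'=\rho_l*F',\qquad ZQ_t'=\bar Q_l*H',\qquad Za^tQ_t'=(\nu_l-\rho_l^{(l)}*\bar Q_l)*H' .$$

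For large $l$ and then small $\varrho$, these objects have the properties listed before (15).

The conditional expectation in (16) is the density, with respect to $Q_t'*F'^{(l)}$, of

$$(a^tQ_t')*F'^{(l)}+Q_t'*(a_0F')^{(l)}=Z^{-1}\nu_l*F^{(l)}*H'*H^{(l)} .$$

The terms containing $\rho_l$ have canceled, so (21) gives (16).

Next, $[\rho_l^{(l)}*\bar Q_l]_1=m_l*[\bar Q_l]_0$. Hence (20) gives

$$[a^tQ_t']_1=(b^\top x+\gamma)[Q_t']_0-Z^{-1}\{[\bar Q_l]_0*(b^\top x\,H)+(b^\top x\,[S]_0)*q*H\}.$$

The left side of (15) is therefore at most $\|b^\top x\|_{L^2(H)}+\|b^\top x\|_{L^2(S)}$. This is less than $\epsilon$ for small $\varrho$. □

**PROOF OF THEOREM 3.1.** Take $\theta_n=\theta$.

(i) Let $\chi=(\chi_1,\dots,\chi_k)^\top$. By Lemma A.3 and (11),

$$\hat\Lambda\to_P\Lambda_k=E(\chi_0\chi^\top)\{E(\chi\chi^\top)+k^{-1}I_k\}^{-1}.$$

Both limits then hold with $V_k=E(\chi_0-\Lambda_k\chi)^{\otimes2}\ge V_*$. Moreover,

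$$c^\top V_kc\le E(c^\top\chi_0-w^\top\chi)^2+|w|^2/k\qquad\text{for every }w.$$

Taking $w=0$ gives $V_k\le V_0$. Fixing a finitely supported $w$, letting $k\to\infty$ and then optimizing over $w$ gives $V_k\to V_*$.

(ii) By Lemma A.4, it suffices to show that $f_n\to s$ in $L^2$ for every $c$. As $\limsup Ef_n^2\le Es^2$, we need only prove $E(f_ns)\to c^\top b$.

Let $v$, $w$ and $\iota$ correspond to $f_n$ as in (13). By (9), $E(W^\dagger y)=-\Sigma b$, and so

$$E(\iota y)=-v^\top\Sigma b+\sum_jw_jE(\eta_js).$$

The definition of $v(w)$ gives $E(\iota W)=c+\Sigma v$. Therefore

$$E(f_ns)=E\{\iota(y+b^\top W+\gamma)\}-\sum_jw_jE(\eta_js)=c^\top b+E(\iota\gamma^\bullet),$$

where we used $E(\iota|\text{bin})=0$. Since $E(e^2|T)$ is bounded, $\gamma\in L^2$, and hence $\|\gamma^\bullet\|_2\to0$. By (13), $\|\iota\|_2$ is bounded. The last term thus tends to zero. □

**PROOF OF THEOREM 3.2.** Let $\theta_n\to\theta$ in $\Theta$. By Lemma A.4 and Lindeberg's theorem, every subsequence of $n^{1/2}c^\top(\hat\beta_n-\beta_n)$ has a further subsequence with a centered normal limit of variance at most $c^\top V_*c$. A diagonal argument shows that the left side of (6) is at most $R_*$. It remains to prove (5), for which we may assume $Es^2>0$.

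Fix a small $\epsilon>0$. The map $t\mapsto(Q_t,E_ts^2)$ takes values in a separable metric space. Choose good points $t_1,t_2,\dots$ whose images are dense among the images of all good points. Among finitely many of them, let $t_{j(t)}$ minimize $\mathcal W^4(Q_t,Q_{t_j})+|E_ts^2-E_{t_j}s^2|$. If enough points are used, dominated convergence makes the mean of this minimum less than $\epsilon^4$. Apply Lemma A.6 to these points with $\epsilon^2$ in place of $\epsilon$, and write $Q_j'$ and $a_j$, $j\ge1$, for the results.

We may take the $a_j$ bounded if we replace $\epsilon^2$ by $2\epsilon^2$ in (15) and (16). To see this, replace $a_j$ by the centered version of $a_jI(|a_j|\le N')I\{E(\varepsilon^2|X)\le N\}$. Where $E(\varepsilon^2|X)\le N$, the squared change in $E(\varepsilon a_j|X)$ is at most $NE\{a_j^2I(|a_j|>N')|X\}$. Elsewhere the new error in (15) is $|b^\top X+\gamma(t_j)|$. It suffices to take $N$ and then $N'$ large.

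Choose Lipschitz functions $\pi_j\ge0$ with sum one that approximate the indicators $I\{j(T)=j\}$ in $L^1$. Let $P(J=j|T)=\pi_j(T)$, and put $\bar\gamma=\sum_j\pi_j\gamma(t_j)$. For a sufficiently close approximation,

$$E\,\mathcal W^4(Q_T,Q_{t_J})\le2\epsilon^4,\qquad E(E_{t_J}s^2)\le Es^2+2\epsilon^4,\qquad \|\bar\gamma(T)-\gamma(t_J)\|_2\le\epsilon^2 .$$

For small $|\tau|$, draw $(X,\varepsilon')$ given $(T,J)$ from $(1+\tau a_J)Q_J'$. Independently, draw $U$ from $(1+\tau a_0)F'$ and $Z$ from $N(0,1)$. Put $W=X+U$ and

$$Y=X^\top(\beta'+\tau b)+g(T)+\tau\bar\gamma(T)+\varepsilon,\qquad \varepsilon=\varepsilon'-E_\tau(\varepsilon'|X,J)+\epsilon Z .$$

Then $E_\tau(\varepsilon|X,T)=0$. Also $E_\tau(\varepsilon^2|X,T)\ge(1-C|\tau|)\sigma_0^2+\epsilon^2$, which exceeds $\sigma_0^2$ for small $|\tau|$. Given $T$, the law of $(X,\varepsilon)$ is a finite mixture with Lipschitz weights. Thus $h$ is Lipschitz and the conditional fourth moments are bounded.

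The error $U$ has mean zero and a covariance $\Sigma'=\Sigma+O(\epsilon)$ that has range $\mathcal R$ and does not depend on $\tau$. Let $\Psi$ equal $\Sigma^{1/2}\Sigma'^{-1/2}$ on $\mathcal R$ and the identity on $\mathcal R^\perp$. Replacing $(X,U)$ by $(\Psi X,\Psi U)$ gives an equivalent experiment, with error covariance $\Sigma$ and slope $\Psi^{-\top}(\beta'+\tau b)$. Call its parameter $\theta_\tau$. For small $\epsilon$ and then small $|\tau|$, we have $d(\theta,\theta_\tau)<\delta$. Since $B$ is continuous in $d$, we also have $\theta_\tau\in\Theta$.

We now bound the information, working before the rescaling. The vector $(T,J,X,\varepsilon',U)$ has density $(1+\tau a_J)(1+\tau a_0)$ with respect to its law at $\tau=0$. Given this vector, $Y$ is normal with variance $\epsilon^2$ and mean $X^\top\beta'+g(T)+\varepsilon'+\tau r_\tau$, where

$$r_\tau=b^\top X+\bar\gamma(T)-\frac{E_0(\varepsilon'a_J|X,J)}{1+\tau E_0(a_J|X,J)} .$$

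We have $r_\tau\to r_0$ in $L^2$, and $\|r_0\|_2\le3\epsilon^2$ by (15). The complete data model is thus differentiable in quadratic mean at zero, with score $a_J+a_0+r_0Z/\epsilon$.

Differentiability in quadratic mean passes to any statistic, and the new score is the conditional expectation of the old one [van der Vaart (1998), Lemma 25.34]. At $\tau=0$, the observation is a function of $(T,J,W,\varepsilon'-U^\top\beta',Z)$. By (16), its information $\mathcal I$ satisfies

$$\mathcal I^{1/2}\le(Es^2+2\epsilon^4)^{1/2}+2\epsilon^2+3\epsilon .$$

Append an independent $N(\epsilon\tau,1)$ variable to each observation, so that the information becomes $\mathcal I+\epsilon^2>0$.

We apply the local asymptotic minimax theorem [van der Vaart (1998), Theorem 8.11]. In a one-parameter family that is differentiable in quadratic mean with information $I>0$, it bounds the lower limit of the maximal risk over any neighborhood, for a parameter with derivative $D$, from below by $EL\{N(0,D^2/I)\}$. Here

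$$\frac{D^2}{I}=\frac{(c^\top\Psi^{-\top}b)^2}{\mathcal I+\epsilon^2}.$$

As $\epsilon\to0$, the lower limit of this ratio is at least $(c^\top b)^2/Es^2=c^\top V_*c$. This proves (5), including its restricted form, and hence (6). □

**PROOF OF THEOREM 4.1.** (i) By Lemma A.2,

$$E(\psi_0s|T)=E(Wy|T)+\{B(T)+\Sigma\}b=B(T)b .$$

Hence $E(c^\top\chi_A\,s)=c^\top b=Es^2$. The Cauchy–Schwarz inequality gives $Es^2\le E(c^\top\chi_A)^2$.

(ii) Here $\omega=\omega'$ in every pair. Write $z=a(T)\exp(\mathrm i\omega^\top W^\circ)$ and $z'=a'(T)\exp(\mathrm i\omega^\top W^\circ)$. Both $\zeta$ and $\eta$ are constant multiples of

$$\{(Ea')a(T)-(Ea)a'(T)\}\exp(\mathrm i\omega^\top W^\circ).$$

The factor in braces is centered and independent of $(W^\circ,e)$. Thus $G_j=0$ and $E(\psi_j\psi_0)=0$ for all $j\ge1$, so $\chi_*=\chi_0$. □

**PROOF OF (7).** Direct calculation gives $\Gamma=2B+3$. Take $c=1$, $\omega=\pi/M$ and

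$$\zeta=S\exp\{\mathrm i\omega(W+SMq)\}=S(1-2D)\exp(\mathrm i\omega U).$$

Here $\lambda(\omega)=-\mathrm i\omega$. Since $E\zeta=0$, (10) gives $E\{\zeta(y-\lambda s)\}=0$.

Put $\psi=\mathrm{Re}(\zeta^\circ e-\lambda\zeta)$ and $G=\mathrm{Re}\,E(\zeta^\circ W)$. Then $E(\psi s)=GV_*$, and so $V_*\le E\psi^2/G^2$. As $M\to\infty$,

$$\|\psi+2S(D-q)e\|_2=O(M^{-2}),\qquad G=-2BM^{-1}\exp(-\omega^2/2).$$

Thus $E\psi^2=8BM^{-2}\{1+o(1)\}$, and $E\psi^2/G^2\to2/B$. □
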